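# HOW MANY CLUSTERS, WITH WHAT CONFIDENCE? A DISTRIBUTION-FREE APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting the components of a nearest-neighbor graph at two nearby degrees gives a *bracket* on the number of clusters. For the union-$k$NN graph, this bracket is not a confidence interval for any parameter. We show that it becomes one when components are replaced by *nearly* disconnected sets: groups of at least $k/2$ points with at most $\alpha k^2$ edges to the rest, counting at most $k/4$ edges at any one point. For small $\alpha$ and $C\log(4n/\delta)/(\alpha\gamma^3)\le k\le n/2$, the sample and population counts interleave with probability $1-\delta$. The slack is a factor $1\pm4\sqrt{\log(4n/\delta)/k}$ in the degree and $e^{\pm\gamma}$ in $\alpha$. The constant $C$ is absolute, and the result holds for i.i.d. samples from every distribution on every separable metric space. For fixed $\alpha$ and $\gamma$, the order $k\asymp\log n$ is optimal, and a valid bracket can be computed in randomized polynomial time.

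## 1 INTRODUCTION

A reported number of clusters rarely comes with an error bar. The available guarantees usually assume a parametric model, or a density in low dimension. Neither assumption is easy to defend for neural recordings or learned embeddings, where the existence of clusters is often the scientific question.

The paper *One Cluster or Two? A Manifold-Based Approach*, cited below as [MBC], proposes reporting an interval. It builds filtered neighborhood graphs at degrees $(1\pm\varepsilon)k$, with $k\asymp\log n$ and $\varepsilon\asymp\sqrt{\log n/k}$, and counts their components. Its theorems describe when edges bridge two manifolds. They do not give the interval a coverage probability.

A small example shows the obstacle. Place $K$ tight groups around a central location of probability $1/n$. One sample misses the center, and its union-$k$NN graph has $K$ components throughout the sweep. Another contains a central point, and its graph is connected throughout. The two brackets are $[K,K]$ and $[1,1]$.

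We therefore ask: *is there a population cluster count for which a sweep at $k\asymp\log n$ gives a valid confidence interval, whatever the distribution?* There is, and it comes from tolerating a few crossing edges. Our contributions are the following.

1. **Distribution-free interleaving.** Nearly disconnected sets in the union-$k$NN graph contain nearly disconnected sets of the population, apart from a few points, and the two counts interleave (Theorem 3.3). No dimension, density, reach or separation enters.

2. **A confidence bracket.** The resulting interval covers the population count at resolution $k/n$, and its width is bounded by the local variation of that count. A slightly wider interval predicts the count in any larger sample at the same resolution (Corollary 4.1).

3. **Interpretation and necessity.** Under two-sided volume growth, at fine resolution and small tolerance, the population count is at most the number of manifold components. The two agree when the components are separated (Proposition 5.1). Neither the tolerance nor the logarithmic degree can be dropped (Proposition 5.3).

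## 2 BACKGROUND

*Neighborhood graphs and threshold scales.* In fixed dimension, $k$NN graphs of regular densities become connected at $k\asymp\log n$ (Brito et al., 1997; Balister et al., 2005). Maier et al. (2009) use such estimates to identify clusters. Kinger et al. (2026) develop the bracket for mutual neighbors. Hu (2026) obtains dimension-uniform connectivity laws for random geometric graphs on spheres. Each of these results assumes a particular geometry.

*Inference for cluster structure.* Guarantees for $k$NN cluster trees in $\mathbb R^d$ use uniform convergence over balls and take $k\gtrsim d\log n$ (Chaudhuri & Dasgupta, 2010; Kpotufe & von Luxburg, 2011). Confidence sets for persistence diagrams and cluster trees rest on estimating the support or a smoothed density (Fasy et al., 2014; Kim et al., 2016). Metric stability theorems (Blumberg & Lesnick, 2024) need the empirical measure to be close to the population in a Prokhorov-type distance. In high dimension, this can take exponentially many points. Without a resolution, quantities such as the number of modes admit only one-sided inference (Donoho, 1988).

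*Cuts under sampling.* Sampling vertices preserves the cut values of a dense graph up to a small multiple of $n^2$ (Goldreich et al., 1998). Our cuts have only about $k^2$ edges, so such bounds require $k$ to be a power of $n$. Karger (1999) obtains relative error when *edges* are sampled. Censor-Hillel et al. (2017) determine the vertex connectivity remaining after vertex sampling, up to constants. We need relative error under vertex sampling, with unbounded in-degrees and no connectivity assumption.

*Contraction, sprinkling and compression.* Our proof uses several known ideas. Random contraction finds a small cut with inverse-polynomial probability (Karger & Stein, 1996; Ghaffari et al., 2017). Fresh batches of vertices merge classes as in Borůvka's algorithm (Censor-Hillel et al., 2017). A small obstruction can be avoided at a cost exponential in its size (Aizenman et al., 1983). A set described by few sample points can be tested on the others (Littlestone & Warmuth, 1986). Our boundary is a capacitated form of the matching cut function, whose submodularity is due to Sæther & Telle (2016).

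## 3 DISTRIBUTION-FREE CLUSTER-SEPARATION CRITERION

One definition serves both the sample and the population. Let $G$ be a graph, meaning a symmetric measurable relation $\sim$, on a finite measure space $(V,m)$.

**Definition 3.1** (Boundary and cluster count). For measurable $S\subset V$, call $\varphi:S\times S^c\to[0,1]$ *feasible* if it vanishes on nonadjacent pairs and

$$\int_{S^c}\varphi(x,y)\,dm(y)\le\tfrac14\quad(x\in S),\qquad \int_S\varphi(x,y)\,dm(x)\le\tfrac14\quad(y\notin S).$$

The *boundary* $\partial(S)$ is the supremum of $\iint\varphi\,dm\,dm$ over feasible $\varphi$. An *$\alpha$-cluster* is a set with $m(S)\ge\frac12$ and $\partial(S)\le\alpha$. The count $K(G,\alpha)$ is the largest number of disjoint $\alpha$-clusters.

*Remark 3.2.* On a sample, each point has mass $1/k$. If $4$ divides $k$, then $k^2\partial(S)$ is the largest number of crossing edges that use no point more than $k/4$ times. It is computed by one maximum flow. The cap keeps a single hub from fusing two groups. The count is nonincreasing as edges are added, and nondecreasing in $\alpha$.

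### 3.1 INTERLEAVING CRITERION

Let $\mu$ be a Borel probability measure on a separable metric space $\Omega$. The *rank* of $y$ as seen from $x$ is

$$R(x,y)=\mu\{z:\operatorname{dist}(x,z)<\operatorname{dist}(x,y)\}.$$

If distances can tie, give each point an independent uniform mark $u\in[0,1]$, and add $u_y\,\mu\{z:\operatorname{dist}(x,z)=\operatorname{dist}(x,y)\}$ to the rank. We absorb the marks into $\Omega$. Then $R(x,Y)$ is uniform on $[0,1]$ for every $x$ when $Y\sim\mu$. Neighbors are ordered by rank.

**Theorem 3.3** (Sample and population clusters interleave). *There is an absolute constant $C$ for which the following holds for every $\Omega$ and $\mu$.*

*Sampling. Draw $X_1,\dots,X_n$ i.i.d. from $\mu$. Let $\alpha\in(0,\frac1{100}]$, $\gamma\in(0,\frac12]$ and $\delta\in(0,1)$. Put $q=\log(4n/\delta)$, and let*

$$\frac{Cq}{\alpha\gamma^3}\le k\le\frac n2,\qquad p=\frac kn,\qquad \varepsilon=4\sqrt{q/k}.$$

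*Graph construction. Let $\widehat G_\lambda$ be the union-$\lfloor\lambda k\rfloor$NN graph of the sample, with mass $1/k$ per point. Let $G_\lambda$ be the graph on $(\Omega,\mu/p)$ that joins $x$ and $y$ when $\min\{R(x,y),R(y,x)\}\le\lambda p$. Write $\widehat K_\lambda(\cdot)=K(\widehat G_\lambda,\cdot)$ and $K_\lambda(\cdot)=K(G_\lambda,\cdot)$.*

***Interleaving statement.*** *For each $\lambda\in[0.9,1.1]$, with probability at least $1-\delta$:*

*(i) For every family $T_1,\dots,T_J$ of disjoint $e^{-\gamma}\alpha$-clusters of $\widehat G_{\lambda+\varepsilon}$, there are disjoint $\alpha$-clusters $S_1,\dots,S_J$ of $G_\lambda$ such that all but at most $4\alpha k$ of the sample points in $S_j$ belong to $T_j$.*

*(ii) The counts satisfy*

$$\widehat K_{\lambda+\varepsilon}(e^{-\gamma}\alpha)\ \le\ K_\lambda(\alpha)\ \le\ \widehat K_{\lambda-\varepsilon}(e^{\gamma}\alpha).$$

*Remark 3.4* (Scaling). The parameter $K_1(\alpha)$ depends only on the distribution, the resolution $p$ and the tolerance $\alpha$. For fixed $\alpha,\gamma,\delta$, the theorem applies once $n\gtrsim p^{-1}\log(1/p)$. This is already the order needed to see one point from each of $1/p$ equally likely groups. Replacing $\delta$ by $\delta/n$ makes the statement simultaneous over integer $k$, so the resolution may be chosen after seeing the data.

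**Proof sketch.** A fixed population cluster remains a cluster in the sample, by concentration. The converse is harder: the sample has $2^n$ subsets, and each test fails with probability about $e^{-c\alpha\gamma^2k}$. We construct a list of $n^{O(1/\gamma)}$ subsets of $\Omega$, each determined by a small fraction of the sample. Every sample cluster essentially contains a listed set whose boundary is barely larger. Each listed set is then tested on the points that did not determine it. Full details are in Appendix A.4.

### 3.2 GUESSING A CLUSTER FROM FEW POINTS

The list comes from repeated runs of the following procedure. Its input is a digraph, with loops allowed. Adjacency and boundaries refer to the underlying undirected graph.

---

**Algorithm 1** Candidate clusters

**Require:** a digraph on $[n]$, a scale $k$, an accuracy $\xi$. Set $\ell=C_1\log n$ and $T=\lceil C_2\log n/\xi\rceil$.

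1. **Landmarks.** Make each vertex a landmark independently with probability $\ell/k$. Each landmark starts in its own class.
2. **Growth.** While some class has fewer than $\ell/20$ members, take a smallest class. Choose uniformly an arc from it to a landmark in another class, and merge the two classes. End this step if no such arc exists.
3. **Linking.** Perform $T$ independent rounds. In each round, independently:
   - each vertex receives a *vertex token* with probability $1/(10k)$, pointing to a uniformly chosen landmark out-neighbor, if there is one;
   - each landmark receives a *landmark token* with probability $1/(10\ell)$, pointing to itself.

   Whenever two tokens of the round sit on adjacent vertices, merge the classes they point to.
4. **Output.** For each of the at most $2n$ classes $Q$ that ever existed, output
$$S(Q)=\{x:\text{more than half of the landmark out-neighbors of }x\text{ lie in }Q\}.$$

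---

**Proposition 3.5** (Guessing a subcluster). *There are absolute constants $C_1,C_2,C_3$ with the following property. Suppose that $n\ge2$, $k\ge2C_1\log n$, all out-degrees lie in $[0.8k,1.2k]$, and $0<\xi\le\alpha\le\frac1{100}$. For every $\alpha$-cluster $S_0$ there is a set $E$ of at most $4\alpha k$ vertices such that, with probability at least $n^{-C_3\alpha/\xi}$, Algorithm 1 outputs an $(\alpha+\xi)$-cluster contained in $S_0\cup E$.*

The algorithm need not recover $S_0$ itself. A graph with many components has exponentially many clusters, so no short list could contain them all.

## 4 THE CONFIDENCE BRACKET

**Uncertainty bracket.** Define

$$K_{\rm low}=\widehat K_{1+\varepsilon}(e^{-\gamma}\alpha),\qquad K_{\rm high}=\widehat K_{1-\varepsilon}(e^{\gamma}\alpha).$$

The degree window has the same order as the one proposed in [MBC].

**Corollary 4.1** (Coverage, width and prediction). *In the setting of Theorem 3.3, let $\alpha\le\frac1{300}$ and $k\ge3Cq/(\alpha\gamma^3)$.*

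*(i) With probability at least $1-\delta$, $K_1(\alpha)\in[K_{\rm low},K_{\rm high}]$.*

*(ii) With probability at least $1-2\delta$,*
$$[K_{\rm low},K_{\rm high}]\subset\big[K_{1+2\varepsilon}(e^{-2\gamma}\alpha),\,K_{1-2\varepsilon}(e^{2\gamma}\alpha)\big].$$

*(iii) Let $\widehat K'_1(\alpha)$ be the count of a new sample of size $n'\ge n$, at scale $k'=pn'$. With probability at least $1-4\delta$,*
$$\widehat K_{1+2\varepsilon}(e^{-2\gamma}\alpha)\le\widehat K'_1(\alpha)\le\widehat K_{1-2\varepsilon}(e^{2\gamma}\alpha).$$

*Proof.* We may take $C$ large enough that $\varepsilon\le1/20$. For (i), apply Theorem 3.3 at $(\lambda,\alpha)=(1,\alpha)$. For (ii), apply it at $(1\pm2\varepsilon,e^{\mp2\gamma}\alpha)$. For (iii), apply it to both samples at $(1\pm\varepsilon,e^{\mp\gamma}\alpha)$, noting that $\log(4n'/\delta)/k'\le q/k$. ∎

By (ii), the bracket collapses to a single value whenever the population count is constant over that range of parameters. Computing it approximately is enough.

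**Proposition 4.2** (Computation). *In the setting of Theorem 3.3, for any given sample, a randomized algorithm running in time $n^{O(1/\gamma)}$ returns, with probability at least $1-\delta$, an integer between $\widehat K_\lambda(\alpha)$ and $\widehat K_\lambda(e^\gamma\alpha)$.*

Running it at $(1+\varepsilon,e^{-2\gamma}\alpha)$ and at $(1-\varepsilon,e^\gamma\alpha)$ gives an interval containing $[K_{\rm low},K_{\rm high}]$. The cost is one more factor $e^{\pm\gamma}$ in the tolerance.

## 5 EXAMPLES AND LOWER BOUNDS

We first identify the parameter in the manifold setting. Let $\mu$ be supported on disjoint compact connected sets $\mathcal M_1,\dots,\mathcal M_K$ at minimum distance $\Delta$. Assume that, for $x\in\mathcal M_j$ and $r\le r_*$, closed balls satisfy

$$\mu(B(x,r)\cap\mathcal M_j)\ge\underline c\,r^d,\qquad \mu(B(x,r))\le\overline c\,r^d.$$

Put $r_p=(2p/\underline c)^{1/d}$ and $b=\underline c/(4^{d+1}\overline c)$.

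**Proposition 5.1** (Manifold components). *If $r_p\le r_*$, $\alpha<b^2/4$ and $\lambda\in[0.9,1.1]$, then $K_\lambda(\alpha)\le K$. Equality holds if $\Delta>r_p$.*

Under these hypotheses, $K_{\rm low}$ is a lower confidence bound for $K$ at every offset. If also $\Delta>r_p$ and $e^{2\gamma}\alpha<b^2/4$, the bracket is $[K,K]$ with probability at least $1-2\delta$. For $k\asymp\log n$, the radius $r_p$ has the fill-distance order $(\log n/n)^{1/d}$. The separation condition is therefore an offset-to-fill condition, as in [MBC].

The admissible tolerance in Proposition 5.1 depends on $d$. On spheres and flat tori, an absolute tolerance works.

**Proposition 5.2** (Homogeneous spaces). *Suppose a compact connected group acts continuously and transitively on $\Omega$ by $\mu$-preserving isometries, and metric spheres have $\mu$-measure zero. Then $K_\lambda(\alpha)=1$ for all $p\le\frac12$, $\alpha\le\frac1{100}$ and $\lambda\in[0.9,1.1]$.*

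**Proposition 5.3** (Necessity).

*(i) Fix $K\ge2$. There are distributions $\mu_n$ on $\mathbb R^2$ for which each of the following events has probability at least $e^{-1}-o(1)$:*

- *the union-$j$NN graph has $K$ components for all $3\log n\le j\le n/(2K)$;*
- *it is connected for all these $j$.*

*(ii) Let $1\le k\le(\log n)/10$ and $\alpha\le\frac1{100}$. Suppose an interval covers $K_1(\alpha)$ with probability at least $1-\delta$ for every distribution on the circle. Under the uniform distribution, its upper end is then at least $2$ with probability at least $1-\delta-o(1)$.*

By (i), a bracket of plain component counts in this range covers no parameter of $\mu_n$ with probability above $1-e^{-1}+o(1)$. By (ii), no valid method reliably reports $[1,1]$ on the circle when $k\le(\log n)/10$. Our bracket does so once $k$ is a large enough multiple of $\log n$.

## 6 DISCUSSION

Dimension and geometry determine what the population count equals. They play no part in the validity of the bracket. This sharpens the reading of a wide bracket, such as the retinal one in [MBC]. For the bracket defined here, width is evidence that the population count changes under a small change of resolution or tolerance. More data at the same resolution will, with high probability, give a count in the range of Corollary 4.1(iii).

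**Limitations.** The theorem concerns the unfiltered union graph. It does not cover mutual graphs, or the gate, triangle and rescue steps of [MBC]. It says nothing about structure below the resolution $p$. The constants are large, and Proposition 4.2 is a complexity bound rather than a practical implementation. We do not know whether $\gamma^{-3}$ can be improved to $\gamma^{-2}$.

## 7 CONCLUSION

Counting nearly disconnected sets turns a sweep of union-$k$NN graphs into a finite-sample, two-sided confidence interval for a population count at resolution $k/n$. At fixed tolerance and slack, logarithmically many neighbors suffice on every separable metric space, and this order cannot be lowered.

# A APPENDIX

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. We write $e(A,B)$ for the $m\otimes m$ measure of the adjacent pairs in $A\times B$.

## A.1 PRELIMINARIES ON THE BOUNDARY

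**Lemma A.1.** *In any graph on a finite measure space:*

*(i) $\partial(S)=\inf_E\{\frac14m(E)+e(S\setminus E,S^c\setminus E)\}$.*

*(ii) $\partial(S\setminus T)+\partial(T\setminus S)\le\partial(S)+\partial(T)$.*

*(iii) If every vertex has neighbors of total mass at least $0.8$, then $m(S)<\frac12$ implies $m(S)\le7\,\partial(S)$.*

*Proof.* (i) A feasible $\varphi$ puts weight at most $m(E)/4$ on pairs meeting $E$. This gives "$\le$".

For the converse, let $\varphi:S\times S^c\to[0,1]$ vanish on nonadjacent pairs, and let $d_\varphi(x)$ be its marginal at $x\in V$. Multiplying $\varphi(x,y)$ by $t(x)t(y)$, where $t=\min\{1,1/(4d_\varphi)\}$, makes it feasible. Since $1-t(x)t(y)\le(1-t(x))+(1-t(y))$,

$$\partial(S)\ge\iint\varphi-\int(d_\varphi-\tfrac14)_+\,dm.\tag{1}$$

The right side is the minimum, over $u:V\to[0,1]$, of

$$\tfrac14\int u\,dm+\iint\varphi(x,y)\,(1-u(x)-u(y))\,dm\,dm.$$

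This expression is affine and weakly continuous in each of $\varphi$ and $u$. Both range over weakly compact convex subsets of $L^2$ spaces. The minimax theorem gives

$$\partial(S)\ge\inf_u\Big\{\tfrac14\int u\,dm+\iint_{S\times S^c}\mathbf 1_{x\sim y}\,(1-u(x)-u(y))_+\,dm\,dm\Big\}.$$

The quantity in braces is the average, over $s\in[0,1]$, of the cost in (i) of

$$E_s=\{x\in S:u(x)>s\}\cup\{y\notin S:u(y)\ge1-s\}.$$

(ii) Encode a pair $(S,E)$ by the function $a$ equal to $1$ on $S\setminus E$, to $\frac12$ on $E$, and to $0$ elsewhere. Its cost is

$$F(a)=\tfrac14m\{a=\tfrac12\}+e(\{a=1\},\{a=0\}).$$

We claim that $F(a\wedge a')+F(a\vee a')\le F(a)+F(a')$. The vertex terms on the two sides agree. An ordered pair counted by $a\wedge a'$ or by $a\vee a'$ is counted by $a$ or by $a'$. If it is counted by both of the former, it is counted by both of the latter. This proves the claim.

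Now let $a$ encode $S$ and $a'$ encode $T^c$. Then $a\wedge a'$ encodes $S\setminus T$, and $a\vee a'$ encodes $(T\setminus S)^c$. Apply (i) and the symmetry $\partial(U)=\partial(U^c)$.

(iii) Each $x\in S$ has neighbors outside $S$ of mass $g(x)\ge0.3$. Put $\varphi(x,y)=0.15/g(x)\le\frac12$ on crossing edges. Its marginals equal $0.15$ on $S$ and are at most $m(S)/2\le\frac14$ on $S^c$. Hence $\partial(S)\ge0.15\,m(S)$. ∎

We often use (iii) in the following form, under the same degree condition:

$$m(S)\ge\tfrac14\ \text{ and }\ \partial(S)\le0.03\quad\Longrightarrow\quad m(S)\ge\tfrac12.\tag{2}$$

**Lemma A.2.** *Consider a finite digraph with out-degrees at least $0.8k$ and mass $1/k$ per vertex. Let $S_0$ be an $\alpha$-cluster, with $\alpha\le\frac1{100}$. There is a set $E$ such that $A=S_0\setminus E$ and $B=S_0^c\setminus E$ satisfy:*

- *$|E|\le4\alpha k$, and at most $\alpha k^2$ edges join $A$ to $B$;*
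- *each vertex of $A\cup B$ has at most $k/4$ neighbors on the opposite side;*
- *$A$ is nonempty, and each vertex of $A$ has at least $0.51k$ out-neighbors in $A$.*

*Proof.* Take a minimizer $E$ in Lemma A.1(i). The first item is immediate. Adding to $E$ a vertex that violates the second item would lower the cost. The third follows from $|E|\le0.04k<|S_0|$ and $0.8-0.25-0.04=0.51$. ∎

## A.2 CONCENTRATION FOR ONE FIXED SET

We use the following case of the inequality of McDiarmid & Reed (2006). Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$th variable. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le2f$, then

$$\Pr(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{t^2}{4\mathbb Ef+4t}\Big).\tag{3}$$

**Lemma A.3.** *Fix a graph on $(\Omega,\mu/p)$, where $p=k/n$, and a measurable set $S$. Let $0<\eta\le\frac1{10}$, $k\ge49/\eta^2$ and $(1-\eta)n\le n'\le n$. Let $\widehat\partial$ be the boundary of $S$ in the graph induced on $n'$ i.i.d. points, each of mass $1/k$. For $\beta>0$, each of the following fails with probability at most $2e^{-\eta^2\beta k/2}$:*

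*(i) if $\partial(S)\le\beta$, then $\widehat\partial\le(1+\eta)\beta$;*

*(ii) if $\partial(S)\ge\beta$, then $\widehat\partial\ge(1-4\eta)\beta$.*

*Proof. Expectation.* Restricting any $E$ in Lemma A.1(i) to the sample gives $\mathbb E\widehat\partial\le\partial(S)$.

Conversely, restrict a feasible $\varphi$ of total weight $v$ to the sample. Its expected total weight is $v\,n'(n'-1)/n^2$. Given $X_i=x$, its sample marginal $\widehat d_i$ has mean at most $d=d_\varphi(x)\le\frac14$ and variance at most $d/k$. We claim that

$$\mathbb E\big[(\widehat d_i-\tfrac14)_+\mid X_i=x\big]\le3d/\sqrt k.$$

If $d\ge\frac18$, bound the left side by the standard deviation. If $d<\frac18$, apply $(t-\frac18)_+\le2t^2$ to the centered marginal. This proves the claim. Since $\int d_\varphi\,dm=2v$, inequality (1) gives

$$\mathbb E\widehat\partial\ge\big(1-2\eta-1/n-6/\sqrt k\big)\,v\ge(1-3\eta)v.$$

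Hence $\mathbb E\widehat\partial\ge(1-3\eta)\partial(S)$.

*Fluctuation.* Let $f=4k\widehat\partial$, and let $f_i$ be its value with point $i$ removed. Removal cannot increase the boundary. It decreases the boundary by at most the weight that an optimal $\varphi$ places at $i$. These weights are at most $1/(4k)$ and sum to $2\widehat\partial$, so (3) applies. Take $t=4k\eta\beta$ for (i), and $t=\eta\,\mathbb Ef$ for (ii). ∎

## A.3 PROOF OF PROPOSITION 3.5

Fix $A,E,B$ as in Lemma A.2. An edge is *crossing* if it joins $A$ to $B$. A class is *pure* if it lies within $A$ or within $B$. For $x\in A\cup B$, let $\kappa(x)$ be the number of landmarks joined to $x$ by a crossing edge.

**Step 1: Landmarks.** Since $\ell/k\le\frac12$, the landmark set $L$ avoids $E$ with probability at least $e^{-8\alpha\ell}$. Condition on this event. Vertices of $A\cup B$ are still selected independently.

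Each $x\in A\cup B$ has on average at least $0.76\ell$ landmark out-neighbors, and $\mathbb E\kappa(x)\le0.25\ell$. For $C_1$ large, Chernoff's bound shows that, with probability at least $0.9$,

$$\text{every }x\in A\cup B\text{ has at least }0.7\ell\text{ landmark out-neighbors, and }\kappa(x)\le0.28\ell.\tag{4}$$

By Markov's inequality, each of the bounds

$$\sum_{x\in A\cup B}\kappa(x)\le20\alpha k\ell,\qquad\sum_{y\in L}\kappa(y)\le20\alpha\ell^2\tag{5}$$

holds with probability at least $0.9$. Fix an $L$ that avoids $E$ and satisfies (4) and (5). By (4), at most $40\%$ of the landmark out-neighbors of any $x\in A\cup B$ lie on the opposite side. In particular, $A$ contains a landmark.

**Step 2: Growth keeps the classes pure.** Suppose all classes are pure, and the chosen class $Q$ has size $s<\ell/20$. At least $0.65s\ell$ arcs lead from $Q$ to other classes. The chosen arc is therefore crossing with probability at most

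$$\theta_Q=\frac1{0.65s\ell}\sum_{y\in Q}\kappa(y)\le\frac12.$$

Since $Q$ is a smallest class, the merge at least doubles its size. So for each landmark, the values $1/s$ over the steps at which its class is chosen sum to at most $2$. Along every pure trajectory, (5) then gives $\sum\theta_Q\le62\alpha\ell$, and hence $\prod(1-\theta_Q)\ge e^{-124\alpha\ell}$.

Consider the process in which each step is conditioned to be pure. The probability that the original process stays pure equals the expectation, under this conditioned process, of the product of the stepwise probabilities of purity. It is therefore at least $e^{-124\alpha\ell}$.

Fix a pure outcome. Every class now has at least $\ell/20$ members.

**Step 3: Clean rounds.** Give each potential vertex token weight $w=1/k$, and each potential landmark token weight $w=1/\ell$. A token is present with probability $w/10$. Call a round *clean* if none of the following occurs.

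- A token sits in $E$. This has probability at most $0.4\alpha$.
- A token in $A\cup B$ points to the opposite side. By (4) and (5), this has probability at most $20\alpha/7$.
- Two tokens sit at the two ends of a crossing edge. By (5), this has probability at most $(\alpha+20\alpha+10\alpha)/100$.

A round is thus clean with probability at least $1-4\alpha\ge e^{-8\alpha}$. Clean rounds preserve purity. Cleanliness depends only on the tokens of that round, and not on the current classes.

We also need a conditional version. Suppose two specified tokens in $A$ are present and point into $A$. The remaining tokens keep their original law. Each specified token faces another token across a crossing edge with probability at most $(0.25+0.28)/10$. Therefore

$$\Pr(\text{clean}\mid\text{the two specified tokens})\ge1-4\alpha-0.106\ge\tfrac12.\tag{6}$$

**Step 4: A class is good or merges quickly.** For a class $Q\subset A$, put $P=S(Q)\cap A$. Call $Q$ *good* if $m(P)\ge\frac14$ and the boundary of $P$ in the graph induced on $A$ is at most $\xi$.

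*Claim.* If $Q$ is not good, then in a round conditioned to be clean it merges with another class with probability at least $c\xi$.

Let $\mathcal T'$ be the set of potential vertex tokens of $A\setminus P$. When present, each points to a landmark in $A\setminus Q$ with probability at least $1-0.5-0.4=0.1$. We construct a set $\mathcal T$ of potential tokens in $A$, disjoint from $\mathcal T'$, and weights $\psi:\mathcal T\times\mathcal T'\to[0,1]$ supported on adjacent pairs, such that:

- each token of $\mathcal T$, when present, points into $Q$ with probability at least $\frac12$;
- $\sum_{t'}\psi(t,t')w(t')\le2$ for every $t$, and $\sum_t\psi(t,t')w(t)\le2$ for every $t'$;
- $\sum_{t,t'}\psi(t,t')w(t)w(t')\ge\xi$.

If the boundary of $P$ within $A$ exceeds $\xi$, let $\mathcal T$ be the vertex tokens of $P$, and let $\psi$ be an optimal feasible weighting.

Otherwise $m(P)<\frac14$. Let $\mathcal T$ be the landmark tokens of $\lceil\ell/20\rceil$ members of $Q$, and let $\psi$ indicate their arcs into $A\setminus P$. By Lemma A.2, each of these members has at least $0.26k$ such arcs. The total weight is at least $0.013\ge\xi$, and the marginals are at most $1.2$.

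Let $I_t$ indicate that token $t$ is present and points as described: into $Q$ for $t\in\mathcal T$, and into $A\setminus Q$ for $t\in\mathcal T'$. These indicators are independent. Put

$$Z=\sum_{t,t'}\psi(t,t')I_tI_{t'},\qquad z=\mathbb EZ\ge\xi/2000.$$

Split the terms of $Z^2$ according to which tokens coincide. Since $\mathbb EI_t\le w(t)/10$, this gives

$$\mathbb EZ^2\le z^2+0.2z+0.2z+z\le z^2+2z.$$

By (6), $\mathbb E[Z\mathbf 1_{\rm clean}]\ge z/2$. Cauchy–Schwarz now yields

$$\Pr(Z>0,\ \text{clean})\ge\frac{z}{4(z+2)}\ge c\xi.$$

If $Z>0$, then $Q$ merges with another class. This proves the claim.

**Step 5: A good class appears.** Condition on all $T$ rounds being clean, an event of probability at least $e^{-8\alpha T}$. The rounds remain independent.

Let $N_t$ be the number of classes in $A$ after round $t$ if no class in $A$ has been good at any of the times $0,\dots,t$. Otherwise let $N_t=0$. When $j$ classes take part in merges, the number of classes falls by at least $j/2$. The claim therefore gives

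$$\mathbb EN_{t+1}\le(1-c\xi/2)\,\mathbb EN_t.$$

There is always at least one class in $A$. So no good class appears with probability at most $\mathbb EN_T\le ne^{-c\xi T/2}$, which is at most $\frac12$ for $C_2$ large.

Combining the steps, and using $\alpha/\xi\ge1$, a good class appears with unconditional probability at least

$$0.35\exp(-132\alpha\ell-8\alpha T)\ge n^{-C_3\alpha/\xi}.$$

**Step 6: A good class gives a cluster.** Let $Q$ be good. By (4), no vertex of $B$ lies in $S(Q)$. Hence $S(Q)\subset A\cup E\subset S_0\cup E$.

Let $E'$ be an optimal deletion set for $P$ in the graph induced on $A$. After $E\cup E'$ is deleted, every edge leaving $S(Q)$ either joins $A$ to $B$ or joins $P$ to $A\setminus P$. Lemma A.1(i) and the optimality of $E$ give $\partial(S(Q))\le\alpha+\xi$. Finally, $m(S(Q))\ge\frac14$, so (2) gives $m(S(Q))\ge\frac12$. ∎

## A.4 PROOF OF THEOREM 3.3

Put $\eta=\gamma/10$ and $B_x=\{y:R(x,y)\le\lambda p\}$. In this section $m=\mu/p$, so $m(B_x)=\lambda$ for every $x$. Thus Lemma A.1(iii) and (2) apply to $G_\lambda$.

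**Step 1: Reduction to an induced graph.** Let $D$ be the digraph on $[n]$ with an arc $i\to j$ when $X_j\in B_{X_i}$. Its underlying graph is the one that $G_\lambda$ induces on the sample.

Apart from a possible loop, each out-degree has law $\mathrm{Bin}(n-1,\lambda p)$. By Chernoff's bound, with probability at least $1-\delta/4$, all of them are within $3\sqrt{qk}$ of their mean. The out-neighbors of $i$ form an initial segment of its neighbor ranking. So on this event, ignoring loops,

$$\widehat G_{\lambda-\varepsilon}\subset D\subset\widehat G_{\lambda+\varepsilon},\quad\text{and all out-degrees of }D\text{ lie in }[0.8k,1.2k].\tag{7}$$

By monotonicity, it suffices to prove both parts of the theorem with $D$ in place of the sample graphs. We intersect with the event (7) and do not condition on it.

**Step 2: Population clusters survive.** Fix a maximum family of disjoint $\alpha$-clusters of $G_\lambda$. It has at most $2n/k$ members. By Lemma A.3(i) and Chernoff's bound, with probability at least $1-\delta/4$, each member has sample boundary at most $(1+\eta)\alpha$ and contains at least $k/4$ points. By (2), each is then an $e^\gamma\alpha$-cluster of $D$. This proves the second inequality of (ii).

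**Step 3: A short list.** Run Algorithm 1 on $D$, with $\xi=\gamma\alpha/4$, independently

$$M=\lceil(n+q)\,n^{4C_3/\gamma}\rceil$$

times. Note that $\xi\le e^{-\gamma}\alpha$ and $e^{-\gamma}\alpha+\xi\le(1-\gamma/2)\alpha$. For a sample satisfying (7), apply Proposition 3.5 at tolerance $e^{-\gamma}\alpha$, and take a union bound over the $2^n$ subsets. Except with probability $2^ne^{-n-q}\le\delta/4$, the following holds:

> $(*)$ For every $e^{-\gamma}\alpha$-cluster $S_0$ of $D$, some output is a $(1-\gamma/2)\alpha$-cluster of $D$ with at most $4\alpha k$ points outside $S_0$.

Extend each output to all of $\Omega$ by its defining rule: $x\in S(Q)$ when more than half of the landmarks in $B_x$ belong to $Q$. The extension agrees with the output on the sample.

**Step 4: Testing the list.** Say that a run *touches* a vertex if the vertex is a landmark or ever receives a token. The touched set is independent of the data. Vertices are touched independently, each with probability at most $(\ell+T)/k\le\eta/2$, provided $C$ is large.

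All merges in a run depend only on its internal randomness and on the arcs between touched vertices. Its extended outputs are therefore determined by that randomness and by the touched data points. Given these, the untouched points are still i.i.d. from $\mu$. The same holds for a pair of runs and the points touched by neither.

Consider the following failures.

- **(a)** A run touches more than $\eta n$ vertices. Or (7) holds and the run touches more than $0.1k$ out-neighbors of some vertex.
- **(b)** An output has population boundary greater than $\alpha$, but boundary at most $(1-\gamma/2)\alpha$ on the points its run leaves untouched.
- **(c)** An output has $m(S)<\frac14$, but contains at least $0.4k$ points that its run leaves untouched.
- **(d)** Two outputs, possibly equal, have $m(S\cap S')>\frac14$, but their intersection contains fewer than $0.1k$ sample points.

By Chernoff's bound, (a) has probability at most $2ne^{-c\gamma k}$ per run. Suppose the runs involved each touch at most $\eta n$ vertices. Since $1-4\eta>1-\gamma/2$, Lemma A.3(ii) bounds (b) by $2e^{-c\alpha\gamma^2k}$ per output. Chernoff's bound gives $e^{-ck}$ for each instance of (c) and (d). For (d), use only the points touched by neither run; their expected number in the intersection is at least $0.2k$.

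There are at most $2nM$ outputs, and $q\le k\le n$. The total failure probability is therefore at most

$$n^{O(1/\gamma)}e^{-c\alpha\gamma^2k}\le\delta/4,$$

because $k\ge Cq/(\alpha\gamma^3)$. From now on, assume (7), $(*)$ and that no failure occurs.

**Step 5: Population witnesses.** Let $T_1,\dots,T_J$ be disjoint $e^{-\gamma}\alpha$-clusters of $D$. Choose outputs $S_1,\dots,S_J$ for them by $(*)$.

Passing to an induced subgraph cannot increase a boundary. Since (b) does not occur, $\partial(S_j)\le\alpha$ in the population.

By Lemma A.2, some vertex has at least $0.51k$ out-neighbors in $S_j$. Since (a) does not occur, at least $0.41k$ of them are untouched. Since (c) does not occur, $m(S_j)\ge\frac14$. Then (2) gives $m(S_j)\ge\frac12$.

For $i\ne j$, the set $S_i\cap S_j$ contains at most $8\alpha k<0.1k$ sample points. Since (d) does not occur, $m(S_i\cap S_j)\le\frac14$.

**Step 6: Making the witnesses disjoint.** Process the pairs $\{i,j\}$ one at a time. By Lemma A.1(ii), after possibly exchanging $i$ and $j$, we have $\partial(S_i\setminus S_j)\le\partial(S_i)$. Replace $S_i$ by $S_i\setminus S_j$.

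The new set has mass at least $\frac14$ and boundary at most $\alpha$. By (2), it is again an $\alpha$-cluster. Sets only shrink, so all overlaps stay at most $\frac14$, processed pairs stay disjoint, and each $S_j$ keeps at most $4\alpha k$ sample points outside $T_j$. At the end, the sets are disjoint $\alpha$-clusters.

This proves (i), and hence the first inequality of (ii). The conclusions do not involve the auxiliary randomness, and the four failure probabilities sum to at most $\delta$. ∎

## A.5 PROOF OF PROPOSITION 4.2

Run Algorithm 1 on the directed $\lfloor\lambda k\rfloor$NN graph, with $\xi=\gamma\alpha$, a total of $\lceil(n+q)n^{C_3/\gamma}\rceil$ times. Keep the outputs that are $(1+\gamma)\alpha$-clusters, checking each by maximum flow. By Proposition 3.5 and a union bound, the following holds with probability at least $1-\delta$:

> For every $\alpha$-cluster $S_0$, the list has a member $S$ with $m(S\setminus S_0)<\frac12$.

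Any such member satisfies $m(S\setminus S_0)\le7\cdot3\alpha\le0.21$, by Lemma A.1(ii) and (iii).

While two members $S,S'$ overlap, name them so that $\partial(S\setminus S')\le\partial(S)$.

- If $m(S\setminus S')\ge\frac12$, replace $S$ by $S\setminus S'$.
- Otherwise $m(S\setminus S')\le0.14$ by Lemma A.1(iii), and we delete $S'$.

Shrinking a member preserves the displayed property. So does a deletion: if $S'$ served $S_0$, then $m(S\setminus S_0)\le0.14+0.21<\frac12$. Each step permanently removes an overlapping pair, so the number of steps is at most quadratic in the length of the list.

Return the size of the final list. Its members are disjoint $(1+\gamma)\alpha$-clusters, so this size is at most $\widehat K_\lambda(e^\gamma\alpha)$. No member serves two disjoint $\alpha$-clusters, since its mass would then be at most $0.42$. The size is therefore at least $\widehat K_\lambda(\alpha)$. ∎

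## A.6 PROOFS FOR SECTION 5

**Proof of Proposition 5.1.** Take $\Omega$ to be the support, and let $r=(p/(4\overline c))^{1/d}\le r_p$. Every $r$-ball has $m$-mass at most $\frac14$. Points within distance $r$ are therefore adjacent, and the indicator of such pairs is feasible for every set $S$.

Let $\partial(S)\le\alpha$. For $x\in\mathcal M_j$, the set $B(x,r/4)\cap\mathcal M_j$ has mass at least $b$. Call $x$ *inner* if this set contains mass at least $b/2$ of $S$, and *outer* if it contains mass at least $b/2$ of $S^c$. Every point is of at least one kind.

Suppose both kinds occur in $\mathcal M_j$. By connectedness, some inner point and some outer point are within distance $r/2$. Their two balls give $\partial(S)\ge b^2/4$, a contradiction. So each component is entirely of one kind.

Let $U$ be the union of the inner components. Each point of $S\triangle U$ has mass at least $b/2$ from the opposite side of the cut within distance $r$. Each crossing pair is counted at most twice in this way. Hence

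$$m(S\triangle U)\le4\alpha/b<b\le\tfrac1{16}.$$

Every cluster thus contains some component, up to mass $\frac1{16}$. Every component has mass at least $2$, because $r_p\le r_*$. Disjoint clusters therefore use different components, and $K_\lambda(\alpha)\le K$.

Each $B_x$ lies within distance $r_p$ of $x$. If $\Delta>r_p$, the components have boundary zero, and they are $K$ disjoint clusters. ∎

**Proof of Proposition 5.2.** The whole space is a cluster. Suppose there are two disjoint clusters, and let $S$ be one of them. Both $\mu(S)$ and $\mu(S^c)$ are at least $p/2$, and one of them is at least $\frac12$.

The function $g\mapsto m(S\setminus gS)$ is continuous and vanishes at the identity. By transitivity, its Haar average is $\mu(S)\mu(S^c)/p\ge\frac14$. Since the group is connected, the function takes the value $\frac14$ at some $g$. But $\partial(gS)=\partial(S)$, so Lemma A.1(ii) gives $\partial(S\setminus gS)\le2\alpha$. This contradicts (2). ∎

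**Proof of Proposition 5.3.** (i) Let $v_1,\dots,v_K$ be equally spaced unit vectors. Put mass $1/n$ at the origin. Spread the rest uniformly over the segments $\{tv_i:1\le t\le1+1/K\}$. Each segment is shorter than its distance to the other segments and to the origin.

With probability $1-o(1)$, every segment holds more than $n/(2K)+1$ points. All neighbors of its points then lie on it, for every $j\le n/(2K)$.

Two consecutive points on a segment can be nonadjacent only if their gap exceeds the sum of the preceding $j$ gaps. This has probability $2^{-j}$. Hence, with probability $1-o(1)$, every segment is connected at $j=\lceil3\log n\rceil$, and so at all larger $j$.

With probability $e^{-1}+o(1)$, the origin is not sampled, and there are $K$ components. With probability $e^{-1}+o(1)$, it is sampled exactly once. Its nearest neighbors then have independent uniform segment labels. It is joined to every segment with probability $1-o(1)$, and the graph is connected.

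(ii) Give the circle length $1$. Choose $N=\lfloor1/(8p)\rfloor$ disjoint pairs of antipodal arcs, each arc of length $4p$. Let $\mu_j$ be uniform on the complement of the $j$th pair. Under $\mu_j$, neighborhoods have radius at most $2p$. The two remaining arcs therefore have boundary zero, and $K_1(\alpha)\ge2$.

Let $L_j$ be the likelihood ratio of an $n$-sample from $\mu_j$ against the uniform law. Under the uniform law,

$$\mathbb EL_j^2=(1-8p)^{-n},\qquad \mathbb EL_iL_j=\Big(\frac{1-16p}{(1-8p)^2}\Big)^n\le1\quad(i\ne j).$$

The average of the $N$ sample laws thus has $\chi^2$-divergence at most

$$(1-8p)^{-n}/N=O(pe^{9k})=o(1)$$

from the uniform sample law. Under that average, the upper end of the interval is at least $2$ with probability at least $1-\delta$. The same holds under the uniform law, up to $o(1)$. ∎
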